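# Localized Uncertainty Bounds for Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequentist error bounds for Gaussian Process Regression with adaptively chosen inputs scale the posterior standard deviation by a factor containing the log-determinant of the whole kernel matrix. For Matérn kernels this factor can grow polynomially in the sample size $N$. We prove a computable bound, for the same estimator and under the same assumptions, that uses the log-determinants of nested neighborhoods of the test point. For every Matérn kernel and every input sequence, the resulting scaling is polylogarithmic on average along the sequence. As a consequence, the upper confidence bound rule based on the ordinary posterior mean attains minimax regret up to logarithms. For Matérn kernels of half-integer smoothness on an interval, the scaling is $O(\sqrt{\log N})$ at every point. In dimension two or more, we show that no polylogarithmic scaling is valid at every point.

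## 1 Introduction

A controller or optimizer that relies on a learned model needs to know how wrong the model can be. For Gaussian Process Regression (GPR), the usual answer is a tube
$$|\mu_N(x)-f(x)|\le\beta_N\sigma_N(x)$$
around the posterior mean. Fiedler, Scherer and Trimpe (2021, Theorem 1) gave a scaling $\beta_N$ that can be computed from the data and remains valid when inputs depend on earlier measurements.

Their scaling, like its sharper relatives, contains the log-determinant of the full kernel matrix. Measurements in one region therefore increase the scaling everywhere. For general kernels, the order of this global scaling cannot be reduced (Lattimore 2023; Hu and Simchi-Levi 2026). The latter paper leaves the case of Matérn kernels open.

We let the scaling depend on the test point. Theorem 1 splits the posterior variance into contributions from nested regions and charges each contribution only the log-determinant of its own region. It applies to any kernel. For Matérn kernels, we show that it replaces the polynomial factor by a polylogarithmic one in two senses: on average along any input sequence in any dimension (Theorem 2), and at every point for half-integer smoothness in dimension one (Theorem 3). Proposition 4 shows that the pointwise statement fails in all higher dimensions.

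## 2 Background

### 2.1 Gaussian Process Regression and Matérn Kernels

Let $k$ be a positive definite kernel on a set $D$, with Reproducing Kernel Hilbert Space (RKHS) $(H_k,\|\cdot\|_k)$. Given data $(x_n,y_n)_{n\le N}$ and a nominal noise variance $\lambda>0$, the posterior mean and covariance are
$$\mu_N(x)=\mathbf k_N(x)^T(\mathbf K_N+\lambda I)^{-1}\mathbf y_N,$$
$$k_N(x,x')=k(x,x')-\mathbf k_N(x)^T(\mathbf K_N+\lambda I)^{-1}\mathbf k_N(x').$$
Here $\mathbf K_N$ is the kernel matrix and $\mathbf k_N(x)=(k(x_n,x))_{n\le N}$. We write $\sigma_N^2(x)=k_N(x,x)$. For $A\subseteq D$, let $\mathbf K_{N,A}$ be the kernel matrix of the inputs lying in $A$, and put
$$\Gamma_N(A)=\log\det(I+\lambda^{-1}\mathbf K_{N,A}),\qquad \Gamma_N=\Gamma_N(D).$$

The Matérn kernel on $\mathbb R^d$ with smoothness $\nu>0$ has as its RKHS the Sobolev space $H^s(\mathbb R^d)$, where $s=\nu+d/2$. Its norm is
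$$\|u\|_k^2=c_k\int(\kappa^2+|\omega|^2)^s|\hat u(\omega)|^2\,d\omega$$
for some $c_k,\kappa>0$. Constants $c,C>0$ may change from line to line and depend only on $k$, $d$ and $\lambda$, unless stated otherwise. Throughout, $L=\log(N+2)$.

### 2.2 Frequentist Bounds for Adaptive Inputs

We use the setting of Fiedler, Scherer and Trimpe (2021).

**Assumption A.** The ground truth $f\in H_k$ satisfies $\|f\|_k\le B$, and $y_n=f(x_n)+\epsilon_n$. For some filtration $(\mathcal F_n)$, the input $x_n$ is $\mathcal F_{n-1}$-measurable. The noise $\epsilon_n$ is $\mathcal F_n$-measurable and $R$-subgaussian conditionally on $\mathcal F_{n-1}$, where $R>0$.

In our notation, the scaling in their Theorem 1 is
$$B+\frac R{\sqrt\lambda}\sqrt{\Gamma_N+N\log\max\{1,\lambda\}+2\log(1/\delta)}.$$
It builds on Chowdhury and Gopalan (2017). The term linear in $N$ is absent in Abbasi-Yadkori (2013). Flynn and Reeb (2025) obtained the smaller scaling
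$$\beta_N=\sqrt{B^2+\frac{R^2}{\lambda}\big(\Gamma_N+2\log(1/\delta)\big)},\tag{1}$$
as well as a still tighter bound defined by a conic program. These two bounds are our benchmarks.

### 2.3 Related Work

Vakili, Scarlett and Javidi (2021) asked whether a logarithmic scaling, which is available for non-adaptive inputs, is also possible for adaptive ones. Lattimore (2023) gave a negative answer in continuous time. Hu and Simchi-Levi (2026) did so in discrete time, for the sum of a linear and a periodic Sobolev kernel. Proposition 4 borrows the idea behind these constructions, which is to correlate one input coordinate with past noise.

Local log-determinants were used by Janz, Burt and González (2020), who fit separate Gaussian processes on the cells of an adaptive cover. Our bound concerns the single, global posterior mean.

Near-minimax regret for Matérn kernels is attained by methods that split the data or eliminate inputs in stages (Valko et al. 2013; Salgia, Vakili and Zhao 2021; Li and Scarlett 2022). For the upper confidence bound rule GP-UCB, Whitehouse, Wu and Ramdas (2023) obtain the larger rate $\tilde O(N^{(\nu+2d)/(2\nu+2d)})$ by tuning $\lambda$. Xu (2026, Section 6.5) asks whether GP-UCB with its usual posterior can attain the minimax rate through polylogarithmic, localized or data-dependent tuning. Corollary 5 shows that localized tuning suffices.

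Our analysis rests on a form of the screening effect, by which distant observations have little influence on a prediction. Screening can fail for irregular designs (Stein 2011). Quantitative versions for homogeneously distributed points appear in Schäfer, Sullivan and Owhadi (2021). We prove an averaged version for arbitrary input sequences. The use of Caccioppoli inequalities to show that distant regions interact through few degrees of freedom is familiar from Bebendorf and Hackbusch (2003).

## 3 Localized Frequentist Uncertainty Bounds

For $A\subseteq D$, let $I_A$ be the diagonal matrix with entries $\mathbf 1\{x_n\in A\}$, and define
$$\sigma_{N,A}^2(x)=k(x,x)-\mathbf k_N(x)^T(\mathbf K_N+\lambda I_A)^{+}\mathbf k_N(x),$$
where $+$ denotes the pseudoinverse. This is the posterior variance that would remain if all measurements outside $A$ were exact. It is nondecreasing in $A$ and equals $\sigma_N^2(x)$ for $A=D$.

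**Theorem 1.** *Let $k$ be any positive definite kernel and suppose Assumption A holds. Fix a countable family $\mathcal A$ of measurable subsets of $D$ with $D\in\mathcal A$, and weights $\pi_A>0$ with $\sum_A\pi_A\le1$. For $\delta\in(0,1)$ put*
$$\beta_{N,A}=\sqrt{B^2+\frac{R^2}{\lambda}\Big(\Gamma_N(A)+2\log\frac1{\delta\pi_A}\Big)}.$$
*With probability at least $1-\delta$, for all $N\ge0$, all $x\in D$ and all chains $D=A_0\supseteq A_1\supseteq\dots\supseteq A_J$ in $\mathcal A$,*
$$|\mu_N(x)-f(x)|\le\beta_{N,A_J}\,\sigma_{N,A_J}(x)+\sum_{j=0}^{J-1}\beta_{N,A_j}\sqrt{\sigma^2_{N,A_j}(x)-\sigma^2_{N,A_{j+1}}(x)}.\tag{2}$$

*Proof.* (Idea) Decompose $k_N(\cdot,x)$ into orthogonal pieces, the $j$-th of which vanishes at all inputs outside $A_j$. That piece interacts only with the noise inside $A_j$. The full argument is in Section S.2. ∎

The chain may be chosen after seeing the data, separately for each $N$ and $x$. The chain with $J=0$ gives (1) at level $\delta\pi_D$, and $\pi_D$ can be arbitrarily close to one. Longer chains help when distant noise accounts for little of the variance at $x$, because the large scalings then multiply small terms.

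### 3.1 Using the Localized Bound

**Choice of regions.** From now on, $k$ is a Matérn kernel and $D=[0,1]^d$. A *box of level $j$* is a set $\prod_i[a_i,b_i]\subseteq D$ whose endpoints $a_i<b_i$ are multiples of $2^{-j}$. There are at most $4^{jd}$ such boxes, so we may give weight $\pi_A=2^{-(2d+1)j-1}$ to each box whose smallest level is $j$. Put
$$J_N=\big\lceil\log_2(N+2)/(2\nu)\big\rceil.$$
We define $w_N(x)$ as the minimum of the right-hand side of (2) over chains of boxes of level at most $J_N$. By Theorem 1,
$$\mathbb P\big[\,|\mu_N(x)-f(x)|\le w_N(x)\ \ \forall N\ge 0,\ x\in D\,\big]\ge1-\delta.$$
The width $w_N$ is continuous, does not depend on $\mathbf y_N$, and involves no unspecified constants. It never exceeds the width given by (1) at level $\delta/2$.

**Computation.** Each box requires one posterior variance and one log-determinant. The minimum over chains is a shortest path problem whose size is polynomial in $N$ for fixed $d$ and $\nu$. Theorem 2 does not need this minimization. It already holds for one explicit chain of $O(\log N)$ boxes, obtained by tripling the dyadic cubes that contain $x$.

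### 3.2 Bounds for Matérn Kernels

Analyses of sequential methods usually depend on the widths at the inputs actually queried. The next result controls these widths deterministically.

**Theorem 2.** *For every $\nu>0$, $d\ge1$ and every sequence $x_1,\dots,x_N\in D$,*
$$\sum_{n=1}^Nw_{n-1}(x_n)^2\le CL\big(B^2+R^2L^2+R^2\log(1/\delta)\big)\sum_{n=1}^N\sigma_{n-1}^2(x_n).$$

*Proof.* (Idea) Fix a cube $Q$. Summed over all queries in $Q$, exact knowledge of the function outside the tripled cube would remove only $O(\log N)$ posterior variance, whatever the design. The log-determinant of a large region is therefore paid on only a small total variance. See Sections S.3 and S.4. ∎

In a variance-weighted mean, the squared scaling is thus $O(\log^3N)$. In (1) it has the order of $\Gamma_N$, which can be as large as $N^{d/(2\nu+d)}$.

On an interval, averaging is unnecessary for the commonly used smoothness values.

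**Theorem 3.** *Let $d=1$ and $\nu\in\{\frac12,\frac32,\frac52,\dots\}$. For every input sequence, every $N$ and every $x\in D$,*
$$w_N(x)\le C\sqrt{B^2+R^2\log\frac{N+2}{\delta}}\;\sigma_N(x).$$

*Proof.* (Idea) An interval either has log-determinant $O(\log N)$, or its data absorb a fixed fraction of the energy of $k_N(\cdot,x)$ that reaches it. This yields a chain along which the terms of (2) decay geometrically. See Section S.5. ∎

This answers the question of Vakili, Scarlett and Javidi (2021) positively for these kernels. For every Matérn kernel in higher dimension, the answer is negative.

**Proposition 4.** *Let $d\ge2$, $\nu>0$, $f=0$, and let the noise be i.i.d. $\mathcal N(0,R^2)$. Put $\vartheta=\frac{d-1}{4\nu+2d-2}$ if $\nu>1$ and $\vartheta=\frac{\nu}{6\nu+3}$ if $\nu\le1$. There are fixed points $x^\pm\in D$ and adaptive designs of sizes $N\to\infty$ such that, with probability tending to one,*
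$$\max_{x\in\{x^+,x^-\}}\frac{|\mu_N(x)-f(x)|}{\sigma_N(x)}\ge cRN^{\vartheta}.$$

*Proof.* (Idea) Sample a grid on a hyperplane. Then sample slightly above or below each grid point, according to the sign of the noise observed there. The posterior mean infers a spurious slope across the hyperplane. See Section S.6. ∎

## 4 Examples

### 4.1 Comparison with Existing Bounds

Fix $B,R,\lambda>0$ and $\delta$, and let constants in this subsection also depend on them. Put $q=2\nu/(2\nu+d)$. Let the inputs enumerate the dyadic grid points level by level, without repetition, and suppose all measurements are zero.

The first $n$ inputs are $cn^{-1/d}$-separated. For $n^{-1/d}\le\rho\le1$, a smooth bump $u$ centered at $x$, with radius $\rho$ and height $\rho^\nu$, therefore satisfies
$$\|u\|_k\le C,\qquad\sum_{i\le n}u(x_i)^2\le Cn\rho^{2\nu+d}.$$
Taking $\rho^{2\nu+d}=1/n$ in the variational formula of Section S.1 gives $\sigma_n^2(x)\ge cn^{-q}$. By (4) below, $\Gamma_n\ge cn^{1-q}$.

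For these data, the conic program of Flynn and Reeb with mixture scale $R^2/\lambda$ maximizes $u(x)$ subject to
$$\|u\|_k\le B,\qquad\sum_{i\le n}u(x_i)^2\le R^2\big(\Gamma_n+2\log(1/\delta)\big).$$
A fixed multiple of the bump with $\rho^{2\nu+d}=n^{-q}$ is feasible, so the squared width is at least $cn^{-q^2}$. Combining these estimates with Theorem 2 and (8) below gives a polynomial separation.

| Bound | Sum of squared widths at the first $N$ queries | Case $\nu=3/2$, $d=3$ |
|---|---|---|
| Scaling (1), or any larger one | $\Omega(N^{2-2q})$ | $\Omega(N)$ |
| Conic program of Flynn and Reeb | $\Omega(N^{1-q^2})$ | $\Omega(N^{3/4})$ |
| Localized width $w$ | $O(N^{1-q}\log^4N)$ | $\tilde O(N^{1/2})$ |

### 4.2 Optimization Example

**Corollary 5.** *Suppose Assumption A holds for a Matérn kernel. Let $x_n$ be a measurable maximizer of $\mu_{n-1}+w_{n-1}$ over a nonempty compact set $D_n\subseteq D$, which may depend on the past. With probability at least $1-\delta$, for all $N$,*
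$$\sum_{n=1}^N\Big(\max_{D_n}f-f(x_n)\Big)\le C\sqrt{N\,\Gamma_N\,L\,\big(B^2+R^2L^2+R^2\log(1/\delta)\big)}=\tilde O\big(N^{\frac{\nu+d}{2\nu+d}}\big).$$

*Proof.* On the event of Theorem 1,
$$\max_{D_n}f\le\mu_{n-1}(x_n)+w_{n-1}(x_n)\le f(x_n)+2w_{n-1}(x_n).$$
Sum over $n$, and apply the Cauchy–Schwarz inequality, Theorem 2 and (8). ∎

The exponent matches the lower bound $\Omega(N^{(\nu+d)/(2\nu+d)})$ on the worst-case expected regret of any algorithm (Scarlett, Bogunovic and Cevher 2017). In the setting of Theorem 3, the same proof applies to ordinary GP-UCB with the $x$-independent scaling given there.

## 5 Conclusion

The global log-determinant in frequentist bounds for GPR can be replaced by local ones without changing the estimator or the assumptions. For Matérn kernels this gives a polynomial improvement and near-minimax regret.

We do not know whether Theorem 3 extends to all $\nu$, or what the exact worst-case exponent is in Proposition 4. Theorem 1 is valid for the squared exponential kernel, but we prove no gain there. Our comparisons are analytical, and we have not tested numerically at which sample sizes localization begins to pay off.

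# Supplementary Material

## S.1 Preliminaries

We collect standard facts, all of which also apply to subsequences of the inputs. Define
$$\langle u,v\rangle_N=\langle u,v\rangle_k+\lambda^{-1}\sum_{n\le N}u(x_n)v(x_n).$$
Let $U\subseteq H_k$ be a closed subspace, with reproducing kernel $k^U$ and kernel matrix $\mathbf K_N^U$. The posterior covariance $k_N^U$ for the prior covariance $k^U$ is the reproducing kernel of $(U,\langle\cdot,\cdot\rangle_N)$. Hence
$$\sigma_N^2(x\mid U):=k_N^U(x,x)=\sup\{u(x)^2:u\in U,\ \|u\|_N\le1\}.$$
If $U'\subseteq U$ is closed, then $k_N^{U'}(\cdot,x)$ is the $\langle\cdot,\cdot\rangle_N$-orthogonal projection of $k_N^U(\cdot,x)$ onto $U'$. Therefore
$$\sigma_N^2(x\mid U)-\sigma_N^2(x\mid U')=\min\{\|v\|_N^2:\ k_N^U(\cdot,x)-v\in U'\}.\tag{3}$$
Conditioning on exact values at some points corresponds to passing to the subspace of functions vanishing there. Thus $\sigma_{N,A}^2(x)=\sigma_N^2(x\mid H_A)$, where
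$$H_A=\{u\in H_k:u(x_n)=0\text{ for all }n\le N\text{ with }x_n\notin A\}.$$

Successive Schur complements give
$$\log\det(I+\lambda^{-1}\mathbf K_N^U)=\sum_{n\le N}\log\big(1+\lambda^{-1}\sigma_{n-1}^2(x_n\mid U)\big).\tag{4}$$
The quantity $\Gamma_N(A)$ is nondecreasing in $N$ and $A$. It is subadditive in $A$ by Fischer's inequality.

For a Matérn kernel we work in the RKHS on $\mathbb R^d$, which changes none of the posterior quantities. If $U$ has codimension at most $m$, then $\mathbf K_N-\mathbf K_N^U$ is positive semidefinite, with rank at most $m$ and norm at most $CN$. Since $X\mapsto\log\det(I+X)$ is subadditive on positive semidefinite matrices,
$$\Gamma_N\le CmL+\log\det(I+\lambda^{-1}\mathbf K_N^U)\le CmL+\lambda^{-1}\sum_{n\le N}k^U(x_n,x_n).\tag{5}$$

## S.2 Proof of Theorem 1

Fix $A\in\mathcal A$. Let $\mu_N^A$ and $\langle\cdot,\cdot\rangle_{N,A}$ be defined like $\mu_N$ and $\langle\cdot,\cdot\rangle_N$, using only the data with $x_n\in A$. We first claim that, with probability at least $1-\delta\pi_A$,
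$$\|\mu_N^A-f\|_{N,A}\le\beta_{N,A}\quad\text{for all }N.\tag{6}$$

This is the confidence ellipsoid of Flynn and Reeb (2025) for a predictably selected subsample, and we recall their argument. Let $\mathbf y,\boldsymbol\epsilon,\mathbf K$ refer to the subsample, and put
$$M_N=\int\exp\Big(\frac{|\boldsymbol\epsilon|^2-|\mathbf y-\mathbf z|^2}{2R^2}\Big)\,\mathcal N(0,R^2\mathbf K/\lambda)(d\mathbf z).$$
The integrand is the product of the factors $\exp(t_n\epsilon_n-R^2t_n^2/2)$, where $t_n=(z_n-f(x_n))/R^2$. The Gaussian measures are predictable and have consistent marginals, so $M_N$ is a nonnegative supermartingale with $M_0=1$.

The function $\mu_N^A$ minimizes $\Phi(u)=\|u\|_k^2+\lambda^{-1}\sum_{x_n\in A}(y_n-u(x_n))^2$. Moreover,
$$\min\Phi=\mathbf y^T(\mathbf K+\lambda I)^{-1}\mathbf y,\qquad \Phi(f)-\min\Phi=\|\mu_N^A-f\|_{N,A}^2.$$
Evaluating the Gaussian integral therefore gives
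$$\log M_N=\frac{\lambda}{2R^2}\big(\|\mu_N^A-f\|_{N,A}^2-\|f\|_k^2\big)-\frac12\Gamma_N(A),$$
and Ville's inequality yields (6).

By a union bound, (6) holds for all $A\in\mathcal A$ with probability at least $1-\delta$. We work on this event. For $u\in H_A$, the normal equations for $\mu_N$ and $\mu_N^A$ give
$$\langle\mu_N-f,u\rangle_N=\lambda^{-1}\sum_{n\le N,\ x_n\in A}\epsilon_nu(x_n)-\langle f,u\rangle_k=\langle\mu_N^A-f,u\rangle_{N,A}.$$
Since also $\|u\|_{N,A}=\|u\|_N$, we obtain
$$|\langle\mu_N-f,u\rangle_N|\le\beta_{N,A}\|u\|_N\qquad(u\in H_A).$$

Given $x$ and a chain, let $g_j$ be the $\langle\cdot,\cdot\rangle_N$-orthogonal projection of $k_N(\cdot,x)$ onto $H_{A_j}$, and put $g_{J+1}=0$. Then $g_0=k_N(\cdot,x)$ and $\|g_j\|_N=\sigma_{N,A_j}(x)$ for $j\le J$. The subspaces are nested, so
$$g_j-g_{j+1}\in H_{A_j},\qquad\|g_j-g_{j+1}\|_N^2=\|g_j\|_N^2-\|g_{j+1}\|_N^2.$$
Bounding each term in $\mu_N(x)-f(x)=\sum_{j=0}^J\langle\mu_N-f,g_j-g_{j+1}\rangle_N$ proves (2). ∎

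## S.3 An Averaged Screening Effect

Cubes are closed and axis-parallel, and $tQ$ denotes the concentric dilation of $Q$ by $t$. We begin at unit scale.

Let $Q_*=[-1,1]^d$ and $m=\lceil s\rceil$. Fix a tensor grid $Z_*\subset Q_*$ with $m$ points per axis. Fix a smooth function $\zeta$ that is supported in $5Q_*$ and equals one on $4Q_*$. For $0<\kappa'\le2\kappa$, put
$$a(\omega)=(\kappa'^2+|\omega|^2)^s,\qquad[u,v]=\int a\,\hat u\,\overline{\hat v},\qquad[u]=[u,u]^{1/2}\le C\|u\|_{H^s}.$$
All constants below are independent of $\kappa'$. Write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$, and note that $s>1/2$.

**Lemma 6.** *Let $u,v\in H^s(\mathbb R^d)$.*

*(a) If $u$ vanishes on $Z_*$, then $\|\zeta u\|_{H^s}\le C[u]$.*

*(b) If the supports of $u$ and $v$ are at distance at least $\rho>0$, then $|[u,v]|\le C\rho^{-s}[u]\,\|v\|_{L^2}$.*

*(c) For real $\chi\in C_c^\infty$,*
$$|[\chi u,v]-[u,\chi v]|\le C\|\langle\cdot\rangle^{2s+1}\hat\chi\|_{L^1}\|u\|_{H^s}\|v\|_{H^{s-1/2}}.$$

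*Proof.* (a) Write $u=u_1+u_2$ with $\hat u_1=\hat u\,\mathbf 1_{|\omega|\le1}$. Then $\|u_2\|_\infty\le C\|u_2\|_{H^s}\le C[u]$. Every derivative of $u_1$ of order $m$ is bounded by $C\int_{|\omega|\le1}|\omega|^m|\hat u|\le C[u]$.

Let $P$ be the Taylor polynomial of $u_1$ at $0$ of degree $m-1$, so that $\|u_1-P\|_{C^m(5Q_*)}\le C[u]$. Since $u=0$ on $Z_*$, we have $|P|\le C[u]$ there. These values determine $P$, so $\|u_1\|_{C^m(5Q_*)}\le C[u]$, and the claim follows.

(b) We use finite propagation speed, as in Cheeger, Gromov and Taylor (1982). Put $\Omega=(\kappa'^2+|\omega|^2)^{1/2}$ and $l=m+1$. A change of variables gives
$$a(\omega)=c\int_0^\infty(1-\cos t\Omega)^l\,t^{-2s-1}dt.$$
Insert this into $[u,v]$ and apply Fubini's theorem.

The Fourier multiplier $\cos t\Omega$ is a solution operator of the Klein–Gordon equation, so it enlarges supports by at most $t$. The function $(1-\cos t\Omega)^l$ is a linear combination of $\cos(jt\Omega)$ for $0\le j\le l$. Hence the range $t<\rho/l$ contributes nothing. On the remaining range we use $(1-\cos t\Omega)^l\le C(t\Omega)^s$ to get
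$$|[u,v]|\le C\int_{\rho/l}^\infty t^{-s-1}dt\int\Omega^s|\hat u||\hat v|\le C\rho^{-s}[u]\,\|v\|_{L^2}.$$

(c) Up to a constant, the difference equals
$$\iint(a(\omega)-a(\xi))\,\hat\chi(\omega-\xi)\,\hat u(\xi)\,\overline{\hat v(\omega)}\,d\xi\,d\omega.$$
We have $|\nabla a|\le C\langle\cdot\rangle^{2s-1}$. The mean value theorem and Peetre's inequality give
$$|a(\omega)-a(\xi)|\le C\langle\omega-\xi\rangle^{2s+1}\langle\xi\rangle^s\langle\omega\rangle^{s-1/2}.$$
Young's convolution inequality finishes the proof. ∎

Next comes a Caccioppoli inequality whose constant does not depend on the design. The iteration over shrinking gaps is a standard device (Giaquinta 1983).

**Lemma 7.** *There is a smooth function $\eta_0$, equal to $0$ on $Q_*$ and to $1$ outside $3Q_*$, with the following property. Let $\mathfrak m$ be a finite nonnegative measure. Suppose $g\in H^s$ satisfies $[g,v]+\int gv\,d\mathfrak m=0$ for all $v\in H^s$ vanishing on $Q_*$. Then*
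$$[\eta_0g]^2+\int(\eta_0g)^2d\mathfrak m\le C\|g\|_{L^2(3Q_*)}^2.$$

*Proof.* For $i\ge0$ let $\rho_i=1+2^{1-i}$. Choose smooth $0\le\chi_i\le1$, supported in $\rho_iQ_*$ and equal to one on $\frac12(\rho_i+\rho_{i+1})Q_*$, with derivatives of order $l$ bounded by $C_l2^{il}$. Put
$$\eta_i=1-\chi_i,\qquad E_i^2=[\eta_ig]^2+\int(\eta_ig)^2d\mathfrak m,\qquad G=\|g\|_{L^2(3Q_*)}.$$
Let $\Lambda_i$ denote any quantity of the form $C2^{bi}$, with $b$ depending only on $s$ and $d$. Both $\|\langle\cdot\rangle^{2s+1}\hat\chi_i\|_{L^1}$ and the norm of multiplication by $\chi_i$ on $H^s$ are at most $\Lambda_i$.

Fix $i$ and write $\chi=\chi_i$, $\eta=\eta_i$. Define
$$\phi=\eta_{i+1}g,\qquad z=\chi_{i+1}g,\qquad p=\zeta\phi.$$
Then $g=\phi+z$, $\eta g=\eta\phi$ and $\chi\phi=\chi p$. Testing the hypothesis with $v=\eta^2g$ gives
$$E_i^2=[\eta\phi,\eta\phi]-[\phi,\eta^2\phi]-[z,\eta^2\phi].$$
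Expanding $\eta=1-\chi$ in the first two terms turns this into
$$E_i^2=\big([\chi p,\chi p]-[p,\chi^2p]\big)-[\phi-p,\chi^2p]-[z,\eta^2\phi].$$

We have $[\phi]\le E_{i+1}$, and Lemma 6(a) gives $\|p\|_{H^s}\le CE_{i+1}$. Consequently
$$[\phi-p]\le CE_{i+1},\qquad[\eta^2\phi]=[\phi-2\chi p+\chi^2p]\le\Lambda_iE_{i+1}.$$
The functions $z$, $\chi p$ and $\chi^2p$ have $L^2$ norm at most $G$. The supports in $[\phi-p,\chi^2p]$ are at distance at least $1$, and those in $[z,\eta^2\phi]$ at distance at least $2^{-i-1}$. By Lemma 6(b), both terms are at most $\Lambda_iGE_{i+1}$ in absolute value.

For the term in parentheses, put $\theta=1/(2s)\in(0,1)$. Interpolation gives
$$\|\chi p\|_{H^{s-1/2}}\le C\|\chi p\|_{L^2}^{\theta}\|\chi p\|_{H^s}^{1-\theta}\le\Lambda_iG^\theta E_{i+1}^{1-\theta}.$$
Applying Lemma 6(c) with $u=p$ and $v=\chi p$, we arrive at
$$E_i^2\le\Lambda_i\big(G^\theta E_{i+1}^{2-\theta}+GE_{i+1}\big).$$
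By Young's inequality, for every $t\in(0,1)$,
$$E_i^2\le tE_{i+1}^2+C_t2^{b'i}G^2,$$
where $b'$ does not depend on $t$. Enlarging $b'$, we also have the crude bound $E_i^2\le C_{g,\mathfrak m}2^{b'i}$. Choose $t=2^{-b'-1}$ and iterate. Since $t^iE_i^2\to0$, we obtain $E_0^2\le2C_tG^2$. ∎

Now let $Q$ have center $x_Q$ and half side length $r\le2$. For $\tilde u(y)=u(x_Q+ry)$ and $\kappa'=\kappa r$, we have $\|u\|_k^2=c_kr^{-2\nu}[\tilde u]^2$. Define
$$V_Q=\{u\in H_k:u=0\text{ on }x_Q+rZ_*\},\qquad U_Q=\{u\in H_k:u=0\text{ outside }3Q\}.$$
The subspace $V_Q$ has codimension at most $m^d$. Lemma 6(a) and the Sobolev embedding give the first estimate below, and (5) then gives the second:
$$k^{V_Q}(y,y)\le Cr^{2\nu}\ \ (y\in3Q),\qquad\Gamma_N(Q)\le CL+Cr^{2\nu}\,\#\{n\le N:x_n\in Q\}.\tag{7}$$
Divide $D$ into cubes of side about $N^{-1/(2\nu+d)}$. By (4), subadditivity and (7), we recover the known estimate
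$$\sum_{n\le N}\sigma_{n-1}^2(x_n)\le C\Gamma_N\le CLN^{d/(2\nu+d)}.\tag{8}$$

**Lemma 8.** *For any input sequence, put $S(A)=\sum_{n\le N,\ x_n\in A}\sigma_{n-1}^2(x_n)$. Every cube $Q$ of half side length $r\le2$ satisfies*
$$\sum_{n\le N,\ x_n\in Q}\big(\sigma_{n-1}^2(x_n)-\sigma_{n-1}^2(x_n\mid U_Q)\big)\le CL,\tag{9}$$
$$\Gamma_N(Q)\le CL+\lambda^{-1}S(3Q).\tag{10}$$

*Proof.* Write $U=U_Q$ and $V=V_Q$. The $n$-th term in (9) is at most $\Delta_n'+\Delta_n''$, where
$$\Delta_n'=\sigma_{n-1}^2(x_n)-\sigma_{n-1}^2(x_n\mid V),\qquad\Delta_n''=\sigma_{n-1}^2(x_n\mid V)-\sigma_{n-1}^2(x_n\mid U\cap V).$$
Both are nonnegative. The variances are bounded, so (4) and (5) give
$$\sum_{n\le N}\Delta_n'\le C\big(\Gamma_N-\log\det(I+\lambda^{-1}\mathbf K_N^V)\big)\le CL.$$

Let $x_n\in Q$ and $g_n=k_{n-1}^V(\cdot,x_n)$. Any $v$ vanishing on $Q$ belongs to $V$, so $\langle g_n,v\rangle_{n-1}=v(x_n)=0$. After rescaling, Lemma 7 therefore applies, with $\mathfrak m$ a multiple of the counting measure of the first $n-1$ inputs. If $\eta$ is the rescaled cutoff, then $g_n-\eta g_n\in U\cap V$. Hence (3) yields
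$$\Delta_n''\le\|\eta g_n\|_{n-1}^2\le Cr^{-2\nu-d}\int_{3Q}g_n(y)^2dy.$$
The posterior update reads
$$k_n^V(y,y)=k_{n-1}^V(y,y)-\frac{g_n(y)^2}{\lambda+\sigma_{n-1}^2(x_n\mid V)}.$$
Telescoping and (7) give $\sum_ng_n(y)^2\le Ck^V(y,y)\le Cr^{2\nu}$ on $3Q$. Thus $\sum_{x_n\in Q}\Delta_n''\le C$, which proves (9).

For (10), apply (9) to the subsequence of inputs lying in $Q$. Since $t\mapsto\log(1+t/\lambda)$ is Lipschitz on $[0,\infty)$, identity (4) gives
$$\Gamma_N(Q)\le CL+\log\det(I+\lambda^{-1}\mathbf K^U_{N,Q})\le CL+\log\det(I+\lambda^{-1}\mathbf K_N^U).$$
Now apply (4) to the full sequence. The variance $\sigma_{n-1}^2(x_n\mid U)$ is zero for $x_n\notin3Q$ and is at most $\sigma_{n-1}^2(x_n)$ otherwise. The last log-determinant is therefore at most $\lambda^{-1}S(3Q)$. ∎

## S.4 Proof of Theorem 2

For each $n\le N$, choose nested dyadic cubes $Q_{n,j}\subseteq D$ of side $2^{-j}$ containing $x_n$, for $0\le j\le J_{n-1}$. The boxes $A_{n,j}=3Q_{n,j}\cap D$ form an admissible chain. Put
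$$\Delta_{n,j}=\sigma^2_{n-1,A_{n,j}}(x_n)-\sigma^2_{n-1,A_{n,j+1}}(x_n),$$
omitting the second term when $j=J_{n-1}$. Then $\sum_j\Delta_{n,j}=\sigma_{n-1}^2(x_n)$. By Cauchy–Schwarz,
$$w_{n-1}(x_n)^2\le CL\sum_j\beta_{n-1,A_{n,j}}^2\Delta_{n,j}.$$

All boxes involved satisfy $\log(1/\pi_A)\le CL$. For $j=J_{n-1}$, estimate (7) gives $\Gamma_{n-1}(A_{n,j})\le CL$. For smaller $j$, estimate (10) applied to $3Q_{n,j}$ gives
$$\Gamma_{n-1}(A_{n,j})\le CL+\lambda^{-1}S(9Q_{n,j}).$$
Therefore
$$\sum_{n,j}\beta_{n-1,A_{n,j}}^2\Delta_{n,j}\le C\big(B^2+R^2L+R^2\log(1/\delta)\big)S(D)+CR^2\sum_n\sum_{j<J_{n-1}}S(9Q_{n,j})\Delta_{n,j}.$$

For $j<J_{n-1}$, monotonicity of the variance in the subspace gives
$$\Delta_{n,j}\le\sigma_{n-1}^2(x_n)-\sigma_{n-1}^2(x_n\mid U_{Q_{n,j+1}}).$$
Fix a dyadic cube $Q$ of side $2^{-j}$, and apply (9) to each of its $2^d$ children. This shows that the sum of $\Delta_{n,j}$ over all $n$ with $j<J_{n-1}$ and $Q_{n,j}=Q$ is at most $CL$.

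At each level the cubes $9Q$ have bounded overlap, so $\sum_QS(9Q)\le CS(D)$. There are at most $CL$ levels. The last double sum is therefore at most $CL^2S(D)$, and the theorem follows. ∎

## S.5 Proof of Theorem 3

Here $s=\nu+\frac12$ is an integer, and $\|u\|_k^2=\sum_{j=0}^sc_j\|u^{(j)}\|_{L^2}^2$ with $c_j>0$. For an interval $I$, define the local energy
$$\mathcal E(u;I)=\sum_{j=0}^sc_j\int_I|u^{(j)}|^2+\lambda^{-1}\sum_{n\le N,\ x_n\in I}u(x_n)^2.$$
Call a nonempty open interval $I\subset D$ a *barrier* if
$$\sup_I|u|^2\le4^sc_s^{-1}|I|^{2\nu}\mathcal E(u;I)\qquad\text{for all }u\in H^s(\mathbb R).$$

**Step 1: if $I$ is not a barrier, then $\Gamma_N(\bar I)\le CL$.**

There is a function $u$ with $\sup_I|u|=1$ and $|I|^{2\nu}\mathcal E(u;I)<4^{-s}c_s$. Its rescaling $\tilde u$ to $[0,1]$ satisfies $\|\tilde u^{(s)}\|_{L^2(0,1)}<2^{-s}$.

Let $j\le s-1$ be the largest index with $\sup|\tilde u^{(j)}|\ge2^{-j}$. The oscillation of $\tilde u^{(j)}$ is at most $\int_0^1|\tilde u^{(j+1)}|\le2^{-j-1}$, so $|\tilde u^{(j)}|\ge2^{-j-1}$ throughout $[0,1]$.

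Let $\tilde Z$ consist of $0$, $1$ and the zeros of $\tilde u,\dots,\tilde u^{(j-1)}$. By Rolle's theorem, $|\tilde Z|\le s^2+2$. Writing $\rho(y)=\operatorname{dist}(y,\tilde Z)$, we claim that
$$|\tilde u^{(i)}(y)|\ge c\rho(y)^{j-i}\qquad(0\le i\le j).$$
This holds for $i=j$. Suppose it holds for $i+1$, and let $\rho=\rho(y)>0$. On $[y-\rho/2,y+\rho/2]$, both $\tilde u^{(i)}$ and $\tilde u^{(i+1)}$ have constant sign, and $|\tilde u^{(i+1)}|\ge c(\rho/2)^{j-i-1}$. Integrating from $y$ in the direction in which $|\tilde u^{(i)}|$ decreases gives $|\tilde u^{(i)}(y)|\ge c(\rho/2)^{j-i}$. The claim follows by induction.

Since $j<\nu$, we obtain $|\tilde u|\ge c\rho^\nu$. If $Z\subset\bar I$ is the image of $\tilde Z$, then
$$\sum_{x_n\in\bar I}\operatorname{dist}(x_n,Z)^{2\nu}\le C|I|^{2\nu}\sum_{x_n\in I}u(x_n)^2\le C.$$
Let $U$ consist of the functions whose derivatives of orders $0,\dots,s-1$ vanish on $Z$. Its codimension is bounded. Taylor's formula with integral remainder gives $k^U(y,y)\le C\operatorname{dist}(y,Z)^{2\nu}$. Applying (5) to the inputs in $\bar I$ completes this step.

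**Step 2: construction of the chain.**

Let $h=2^{-J_N}$, and let $[a_0,b_0]$ be a cell of the grid $h\mathbb Z\cap D$ that contains $x$. Given $b_i$, let $b_{i+1}$ be the smallest grid point for which $(b_i,b_{i+1})$ is a barrier. If there is none, put $b_{i+1}=1$. Define $a_{i+1}$ symmetrically. The intervals $I_i=[a_i,b_i]$ increase to $D$ in finitely many steps.

The interval $(b_i,b_{i+1}-h)$ is either empty or not a barrier. By (7), each closed grid cell has log-determinant at most $CL$. Step 1 and subadditivity give
$$\Gamma_N(I_i)\le C(i+1)L.\tag{11}$$

**Step 3: decay across barriers.**

We use a cutoff argument of the kind in Målqvist and Peterseim (2014). Let $g=k_N(\cdot,x)$ and $T_i=\mathcal E(g;[b_i,\infty))$, so that $T_0\le\sigma_N^2(x)$.

Suppose $I=(b_i,b_{i+1})$ is a barrier. Let $\eta$ be a smooth step from $0$ to $1$ across $I$, with $|\eta^{(l)}|\le C|I|^{-l}$ for $l\le s$. For these $l$ we have the interpolation inequality
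$$|I|^l\|g^{(l)}\|_{L^2(I)}\le C\big(\|g\|_{L^2(I)}+|I|^s\|g^{(s)}\|_{L^2(I)}\big).$$
Together with the Leibniz rule and the barrier property, it gives
$$\mathcal E(\eta g;I)\le C|I|^{-2s}\|g\|_{L^2(I)}^2+C\mathcal E(g;I)\le C\mathcal E(g;I).$$

Now $\langle g,\eta g\rangle_N=(\eta g)(x)=0$. The contribution of $[b_{i+1},\infty)$ to this inner product is $T_{i+1}$, and the rest comes from $I$. By Cauchy–Schwarz,
$$T_{i+1}\le C\mathcal E(g;I)\le C(T_i-T_{i+1}).$$
Hence $T_{i+1}\le\theta T_i$ for a constant $\theta\in(0,1)$. All earlier intervals on the right are also barriers, so
$$\|\eta g\|_N^2\le CT_i\le C\theta^i\sigma_N^2(x).$$

The function $\eta g$ agrees with $g$ to the right of $I_{i+1}$ and vanishes to its left. If $(b_i,b_{i+1})$ is not a barrier, there are no inputs to the right of $I_{i+1}$, and we use the zero function instead. Adding the analogous function for the left side and applying (3), we get
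$$\sigma_N^2(x)-\sigma_{N,I_{i+1}}^2(x)\le C\theta^i\sigma_N^2(x).$$
The variance increment attached to $I_i$ in (2) is therefore at most $C\theta^i\sigma_N^2(x)$, which is also trivially true for $i\le1$. With (11), this gives
$$w_N(x)\le C\sqrt{B^2+R^2L+R^2\log(1/\delta)}\;\sigma_N(x)\sum_{i\ge0}\sqrt{i+1}\,\theta^{i/2}.$$
The series converges. ∎

## S.6 Proof of Proposition 4

By scaling, assume $R=1$. If $\nu\le1$, restrict to a two-dimensional face of $D$, on which the kernel is Matérn with the same $\nu$. In that case we may thus assume $d=2$.

**The design.** Let $\gamma>0$ be a small constant to be chosen, and let $h\to0$ through reciprocals of integers. Take $M=h^{-(d-1)}$ points $p_j$ forming a grid of spacing $h$ in the section of $D$ where the last coordinate is $\frac12$. Put
$$n=\lceil\gamma^{-2}h^{-2\nu}\rceil,\qquad\tau=\begin{cases}\gamma(nM)^{-1/2},&\nu>1,\\ h^{1+2\nu/3},&\nu\le1.\end{cases}$$
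For small $h$ we have $\tau\le h/4$.

Sample each $p_j$ exactly $n$ times. Let $Y_j$ be $\sqrt n$ times the sample mean, and let $\xi_j=\operatorname{sign}Y_j$. Then sample $p_j'=p_j+\xi_j\tau e_d$ exactly $n$ times, and define $Y_j'$ likewise. The variables $Y_j,Y_j'$ are independent standard normals, and $N=2nM$.

**A deterministic estimate.** For small $h$, any signs and all $u\in H_k$,
$$n\sum_j\big(u(p_j')-u(p_j)\big)^2\le C\gamma^2\|u\|_k^2.\tag{12}$$
For $\nu>1$, this follows from $\|\nabla u\|_\infty\le C\|u\|_k$.

For $\nu\le1$, choose $\alpha<\nu$ with $\alpha(1+2\nu/3)>\nu$. The kernel has radial profile $c(\kappa t)^\nu K_\nu(\kappa t)$. The small-argument asymptotics of the Bessel functions give, for $0<|z|\le2$,
$$k(0,0)-k(0,z)\le C|z|^{2\alpha},\qquad|\nabla_z^2k(0,z)|\le C|z|^{2\alpha-2}.$$
The Gram matrix of the functionals $u\mapsto u(p_j')-u(p_j)$ therefore has absolute row sums at most
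$$C\tau^{2\alpha}+C\tau^2\sum_{i=1}^M(ih)^{2\alpha-2}\le C(\tau^{2\alpha}+\tau^2/h)\log(2M)=o(1/n).$$
This bounds its operator norm and proves (12).

**The residuals.** Put $r_j=Y_j-\sqrt n\,\mu_N(p_j)$ and $r_j'=Y_j'-\sqrt n\,\mu_N(p_j')$. The normal equations read
$$\lambda\langle\mu_N,u\rangle_k=\sqrt n\sum_j\big(r_ju(p_j)+r_j'u(p_j')\big).\tag{13}$$
Comparing the ridge objective at $\mu_N$ and at $0$ gives $\lambda\|\mu_N\|_k^2\le|Y|^2+|Y'|^2$. With probability tending to one, this is at most $3M$, and we work on that event.

Let $\psi$ be smooth, equal to one on the ball of radius $\frac14$, and supported in the open ball of radius $\frac12$. For $t\in\mathbb R^M$, put $u=\sum_jt_j\psi((\cdot-p_j)/h)$, so that $u(p_j)=u(p_j')=t_j$. The supports are disjoint, and interpolation between integer Sobolev norms gives $\|u\|_k\le Ch^{-\nu}|t|$.

Inserting these functions into (13) shows that $|r+r'|\le C\gamma\sqrt M$. Applying (12) to $\mu_N$ shows that $|(r'-r)-(Y'-Y)|\le C\gamma\sqrt M$. Together,
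$$\big|r'-\tfrac12(Y'-Y)\big|\le C\gamma\sqrt M.\tag{14}$$

**The spurious slope.** Let $x^\pm=(\frac12,\dots,\frac12,\frac12\pm\frac12)$ and $u=k(\cdot,x^+)-k(\cdot,x^-)$. By reflection symmetry, $u(p_j)=0$ and $u(p_j')=\xi_j\tau a_j$ with deterministic numbers $a_j$.

The distances from $p_j+\tau e_d$ to $x^\pm$ lie in $[\frac14,\sqrt d]$, and their squares differ by $2\tau$. On this range the radial derivative of the kernel is continuous and strictly negative. Hence $c\le a_j\le C$. Now (13) and (14) give
$$\lambda\big(\mu_N(x^+)-\mu_N(x^-)\big)=\sqrt n\,\tau\sum_ja_j\xi_jr_j'\le\sqrt n\,\tau\Big(\tfrac12\sum_ja_j(\xi_jY_j'-|Y_j|)+C\gamma M\Big).$$

The variables $\xi_jY_j'-|Y_j|$ are i.i.d. with mean $-\sqrt{2/\pi}$ and finite variance. Fix $\gamma$ sufficiently small. By Chebyshev's inequality, the right-hand side is at most $-c\sqrt n\,\tau M$ with probability tending to one.

Finally, $N\asymp h^{-(2\nu+d-1)}$. The quantity $\sqrt n\,\tau M$ has order $h^{-(d-1)/2}$ if $\nu>1$ and order $h^{-\nu/3}$ if $\nu\le1$. In both cases this is of order $N^\vartheta$. Since $\sigma_N(x^\pm)\le C$, the proposition follows. ∎
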